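# On Gaussian approximation from low-order cumulants, with tail-robust autocovariance inference for high-dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the joint law of a $d$-dimensional time series must be weakly dependent for Gaussian critical values to be valid. Existing theory restricts all coordinates at once, through joint mixing or a common functional representation. We show that a covariance condition on polylogarithmically many entries at a time is enough. The main result is a method of cumulants in high dimension. If the joint cumulants of order $r\le k$ of an arbitrary random vector are entrywise within $k^{-Ar}$ of those of a Gaussian vector with unit variances, then the two laws differ on rectangles by $O\{(\log 2d)^{3/2}k^{-1/2+\eta}\}$. Here $\eta>0$ is arbitrary and $A$ depends only on $\eta$. No independence, coupling or invertibility is assumed. We deduce a Gaussian approximation and a multiplier bootstrap for element-wise truncated autocovariances of heavy-tailed, potentially nonstationary series, with $\log d$ as large as a power of the sample size. Lower bounds show that the exponent $1/2$ cannot be increased, that $k\asymp\log d$ is the threshold for first-order accuracy of Gaussian critical values, and that mixing of every fixed number of coordinates does not suffice.

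**MSC:** Primary 62M10, 60F05; secondary 62E17.

**Keywords:** cumulants, Gaussian approximation, heavy tails, weak dependence.

## 1 Introduction

Tests of serial correlation, simultaneous confidence bands and change point procedures all rest on the distribution of a maximum of many statistics. When their number $d$ exceeds the sample size $n$, this distribution is usually calibrated by a Gaussian approximation. For independent data the approximation holds with $\log d$ as large as a power of $n$ [6], and nearly sharp rates are now available [9, 19]. The standard extensions to time series assume either that the whole vector process is mixing [5, 8], or that it is a causal function of one iid sequence with a decaying functional dependence measure [5, 27, 29, 30, 31]. Heavy tails can be handled by truncating each coordinate [20]. Xu, Guerrier, Li and Ke [28] combined these ideas for the autocovariance matrices of nonstationary series.

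Both types of assumption restrict all $d$ coordinates together. This is explicit for mixing. The functional dependence measure is computed one coordinate at a time, but the common innovations couple all coordinates simultaneously, and the proofs use this coupling to create independent blocks. Xu et al. [28, Section 2.1] point out that mixing coefficients depend on the dimension and that neither framework contains the other. They also remark that their results should carry over to $\alpha$-mixing. For their error bounds one needs only two coordinates at a time. For inference, it is not clear how many coordinates must mix together, or whether any coupling is needed.

In fixed dimension, the method of cumulants gives central limit theorems without couplings [4, 11, 25]. Two obstacles stand in the way of a high-dimensional version. First, the maximum of $d$ variables cannot be approximated uniformly by polynomials of degree $o(\sqrt d)$, even on $\{0,1\}^d$ [22]. Second, there are $d^r$ cumulants of order $r$, and each is small only by a power of $n$. Adding their contributions gives nothing when $d\gg n$.

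We overcome both obstacles and obtain three results.

1. Entrywise control of the cumulants of order up to $(\log d)^{3+\eta}$ implies Gaussian approximation over all rectangles (Theorem 3.1 and Corollary 3.2). The vector need not be a sum, and its covariance matrix may be singular. Consequently the classical scalar cumulant condition, imposed on linear combinations, implies a high-dimensional central limit theorem (Corollary 3.3).
2. Tail-robust inference for means and autocovariances is valid under a covariance condition on $k$ entries of the data at a time (Section 4). The condition follows from the functional dependence assumption of [28], and also from geometric mixing of all subseries with $k$ coordinates. It can hold when a single observation determines the entire sample.
3. Gaussian critical values are accurate to $o(\sqrt{\log d})$ when $k/\log d\to\infty$, and can fail completely when $k\le(\log d)/17$. The approximation can also fail when every $k$ coordinates form Gaussian white noise, for any fixed $k$ (Section 5).

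The closest ideas come from the study of bounded independence. Bazzi [1], Razborov [24] and Braverman [3] proved that polylogarithmic independence nearly determines the acceptance probability of Boolean circuits of small depth. We borrow their device of splitting a union according to the responsible event and squaring an accurate $L_2$ approximation. Hermite approximation of polytopes is studied in [18]. The earlier results known to us that control $d$ half-spaces by matching moments alone need a number of moments polynomial in $d$ [10, 16]; logarithmic dependence was obtained in [17] with additional independent blocks. Our treatment of inexact cumulants combines Stein's interpolation method [26] with polynomial approximation on a lens-shaped domain, as in [14, 21]. The new ingredient is an interpolation between two bounds on the same moment tensor. One comes from the small cumulants, and the other from the fact that they belong to a probability law.

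We do not improve the rates in $n$ known under joint mixing or functional dependence, and our exponents of $n$ are small. For convergence in Kolmogorov distance, a gap remains between the necessary order $\log d$ and the sufficient order $(\log d)^{3+\eta}$.

Section 2 introduces the dependence coefficient and the cumulant discrepancy. Section 3 states the general theorem, and Section 4 applies it to time series. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the supplementary material.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. For vectors, $x\le t$ is meant coordinatewise, so $x\not\le t$ means that $x_j>t_j$ for some $j$. Adding a scalar to a vector adds it to each coordinate.

For a vector, matrix or tensor, $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and the maximum of the absolute values of its entries, and $\langle\cdot,\cdot\rangle$ is the bilinear entrywise pairing. The tensor $\nabla^sf$ lists all $d^s$ partial derivatives of order $s$. We put $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ and $\psi_\tau(u)=\operatorname{sign}(u)(|u|\wedge\tau)$, applied entrywise. Finally,
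$$
\mathcal D(W,Z)=\sup_R|\mathbb P(W\in R)-\mathbb P(Z\in R)|,
$$
where $R$ ranges over products of intervals. Constants $C$ may change from line to line.

## 2 Preliminary

### 2.1 A local dependence coefficient

Let $Y_1,\dots,Y_n\in\mathbb R^d$ be a potentially nonstationary series. For $k\ge2$ and $s\ge1$, define
$$
\lambda_k(s)=\sup\Big|\operatorname{Cov}\big\{f(Y_{i_1,j_1},\dots,Y_{i_u,j_u}),\ g(Y_{i_{u+1},j_{u+1}},\dots,Y_{i_r,j_r})\big\}\Big|.
$$
The supremum is over $1\le u<r\le k$, over indices with $\min_{a>u}i_a-\max_{a\le u}i_a\ge s$, and over functions $f,g$ that are bounded by $1$ and $1$-Lipschitz in each argument. Repeated entries are allowed. This is a coefficient of Doukhan–Louhichi type [12], restricted to $k$ entries.

For $m\ge1$, we call $Y$ **$(k,m)$-weakly dependent** if
$$
\lambda_k(s)\le e^{1-s/m}\qquad\text{for all }s\ge1.
$$
The next lemma shows that this condition covers both standard frameworks and passes to lagged products.

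**Lemma 2.1.** *Let $B\ge e$ and $m_0\ge1$.*

*(i) Suppose every subseries formed by at most $k$ coordinates has $\alpha$-mixing coefficients at most $Be^{-s/m_0}$. Then $Y$ is $(k,m_0\log(4B))$-weakly dependent.*

*(ii) Suppose $Y_i=G_i(\epsilon_i,\epsilon_{i-1},\dots)$ with iid innovations, and let $Y_{i,j,\{u\}}$ be $Y_{i,j}$ with $\epsilon_u$ replaced by an independent copy. If*
$$
\sum_{u\ge s}\sup_{i,j}\|Y_{i,j}-Y_{i,j,\{i-u\}}\|_1\le Be^{-s/m_0}\qquad(s\ge1),
$$
*then $Y$ is $(k,m_0\log(kB))$-weakly dependent for every $k$.*

*(iii) Suppose $X$ is $(2k,m_0)$-weakly dependent and $\max_{i,j}\|X_{i,j}\|_2\le1$. For $\ell\ge0$, the series $Y_i=\operatorname{vec}(X_iX_{i+\ell}^\intercal)$ is $(k,2m_0\log(15k)+\ell)$-weakly dependent.*

**Remark 1.** The condition is much weaker than joint mixing. Evaluate a uniformly random polynomial of degree less than $k$ at $nd$ distinct points of a finite field, and label the field elements by an equally spaced grid in $[-1,1]$. Any $k$ entries of the resulting array are independent, so $\lambda_k\equiv0$. Yet if $d\ge k$, the vector $Y_1$ determines the whole sample.

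### 2.2 Cumulants

The joint cumulant of $\xi_1,\dots,\xi_r$ is
$$
\kappa(\xi_1,\dots,\xi_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\mathbb E\prod_{a\in I}\xi_a, \tag{1}
$$
where $\mathcal P$ ranges over the partitions of $[r]$. We write $\kappa_r(\xi)$ when all $r$ arguments equal $\xi$. For vectors $W,Z\in\mathbb R^d$ with $k$ finite moments, define the **cumulant discrepancy**
$$
\theta_k(W,Z)=\max_{1\le r\le k}\ \max_{j_1,\dots,j_r}\big|\kappa(W_{j_1},\dots,W_{j_r})-\kappa(Z_{j_1},\dots,Z_{j_r})\big|^{1/r}.
$$
It depends only on marginal laws of dimension at most $k$. For sums it is controlled by the following form of the usual largest-gap estimate [13, 25].

**Lemma 2.2.** *Let $n\ge3$, $r\ge2$ and $m\ge1$. Let $\xi_{i,a}$, for $i\in[n]$ and $a\in[r]$, satisfy $|\xi_{i,a}|\le1$ and $\mathbb E|\xi_{i,a}|^r\le1/n$. Suppose that*
$$
\Big|\operatorname{Cov}\Big(\prod_{a\in I}\xi_{i_a,a},\prod_{a\in I'}\xi_{i_a,a}\Big)\Big|\le e^{1-s/m}
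$$
*whenever $I,I'\subset[r]$ and $\min_{a\in I'}i_a-\max_{a\in I}i_a\ge s\ge1$. Then*
$$
\Big|\kappa\Big(\sum_i\xi_{i,1},\dots,\sum_i\xi_{i,r}\Big)\Big|\le(6mr^3\log n)^r.
$$

## 3 Gaussian approximation from cumulants

From now on we fix $\nu\in(0,1)$ and put $A=3/(1-\nu)$. Our main theorem compares exceedance probabilities in relative terms, so it also applies at small significance levels.

**Theorem 3.1.** *There is a constant $C$, depending only on $\nu$, with the following property. Let $Z\sim N(0,\Sigma)$ in $\mathbb R^d$ with $\max_j\Sigma_{jj}\le1$, and let $W$ be any random vector such that*
$$
\theta_k(W,Z)\le k^{-A}. \tag{2}
$$
*Let $\log(2dk)\le L\le k/C$ and $\delta=C\sqrt L\,(L/k)^{\nu/2}$. Then for every $t\in\mathbb R^d$,*
$$
\Big(1-\frac Ck\Big)\mathbb P(Z\not\le t+\delta)-e^{-L}\ \le\ \mathbb P(W\not\le t)\ \le\ \Big(1+\frac Ck\Big)\mathbb P(Z\not\le t-\delta)+e^{-L}. \tag{3}
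$$

Gaussian anti-concentration turns (3) into a bound over rectangles.

**Corollary 3.2.** *Suppose that $\Sigma_{jj}=1$ for all $j$ and that (2) holds. Then*
$$
\mathcal D(W,Z)\le CL\,(L/k)^{\nu/2},\qquad L=\log(4dk),
$$
*where $C$ depends only on $\nu$. In particular, for $\eta\in(0,1/2)$, the choice $\nu=1-\eta$ gives*
$$
\mathcal D(W,Z)\le C_\eta(\log2d)^{3/2}k^{-1/2+\eta}.
$$

**Remark 2.** Condition (2) holds when all moments of degree at most $k$ are exactly Gaussian, for instance when all $k$-dimensional marginals are. For statistical use, the essential point is that the tolerance in (2) does not involve $d$. The cumulants of a normalized sum are typically only polynomially small in $n$, so they would not meet a tolerance such as $d^{-r}$.

The next corollary assumes the classical Statulevičius condition [11, 25], and only for one-dimensional projections.

**Corollary 3.3.** *Let $W$ be centered with unit variances and covariance matrix $\Sigma$, and let $Z\sim N(0,\Sigma)$. Suppose that for some $\gamma\ge0$ and $\Delta\ge1$,*
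$$
|\kappa_r(u^\intercal W)|\le\frac{(r!)^{1+\gamma}}{\Delta^{r-2}}\qquad\text{for all }r\ge3\text{ and }|u|_1\le1.
$$
*Then, with an absolute constant $C$,*
$$
\mathcal D(W,Z)\le C\{\log(4d\Delta)\}^{5/4}\Delta^{-1/(84+12\gamma)}.
$$

Thus any scalar cumulant bound of this form that holds uniformly over signed convex combinations yields a Gaussian approximation for exponentially many statistics at once. We have not optimized the exponent of $\Delta$.

## 4 Tail-robust inference for time series

We first treat the mean of a general series, and then specialize to lagged products.

**Assumption 1.** For some $p\in(2,3]$, $\max_{i,j}\|Y_{i,j}\|_p\le1$.

**Assumption 2.** The series is $(k,m)$-weakly dependent with $m\le n^c$, where $c=(1/2-1/p)/(32A)$.

**Assumption 3.** The matrix $\Gamma=\operatorname{Cov}(n^{-1/2}\sum_iY_i)$ satisfies $\min_j\Gamma_{jj}\ge b>0$.

The value $1$ in Assumption 1 is a normalization. Assumption 3 allows $\Gamma$ to be singular.

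### 4.1 Gaussian approximation

Choose the robustification parameter $\tau=n^{1/p}$, and put
$$
W=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_\tau(Y_i)-\mathbb EY_i\},\qquad Z\sim N(0,\Gamma). \tag{4}
$$
Thus $W$ is the normalized error of the element-wise truncated estimator of the time-averaged mean. Write $k_n=k\wedge\lfloor n^c\rfloor$ and $L_n=\log(4dk_n)$.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $n\ge n_0$. After the $j$-th coordinates are divided by $\Gamma_{jj}^{1/2}$, the pair $(W,Z)$ satisfies (2), and hence Theorem 3.1, with $k_n$ in place of $k$. In particular,*
$$
\mathcal D(W,Z)\le CL_n(L_n/k_n)^{\nu/2}.
$$
*The constants $n_0$ and $C$ depend only on $\nu$, $p$ and $b$.*

**Remark 3.** Let $d\to\infty$. If $k_n/\log d\to\infty$, the shift $\delta$ in (3) is $o(\sqrt{\log d})$. Gaussian critical values for the standardized maximum are then correct to that order. If $k_n\ge(\log d)^{3+\eta}$ and $\nu$ is close enough to $1$, then $\mathcal D(W,Z)\to0$. Both statements allow $\log d$ to be a power of $n$.

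### 4.2 Gaussian multiplier bootstrap

We use the block-difference bootstrap of [28]. It needs the mean to change little between most neighboring blocks.

**Assumption 4.** For some constant $v$, $\max_j\sum_{i<n}|\mathbb EY_{i+1,j}-\mathbb EY_{i,j}|\le v$.

This covers smooth trends and finitely many change points. Let $S=\lceil n^{(1/2-1/p)/4}\rceil$ and $R=\lfloor n/(2S)\rfloor$, and split $[2RS]$ into consecutive blocks $\mathcal S_1,\dots,\mathcal S_{2R}$ of length $S$. With iid standard normal multipliers $e_r$, independent of the data, define
$$
D_r=\sum_{i\in\mathcal S_{2r-1}}\psi_\tau(Y_i)-\sum_{i\in\mathcal S_{2r}}\psi_\tau(Y_i),\qquad Z^*=\frac1{\sqrt n}\sum_{r=1}^Re_rD_r.
$$
Let $q^*(\alpha)$ be the conditional $\alpha$-quantile of $|Z^*|_\infty$ given the data.

**Theorem 4.2.** *Under Assumptions 1–4, with $C$ depending only on $\nu$, $p$, $b$ and $v$,*
$$
\sup_{\alpha\in(0,1)}\big|\mathbb P\{|W|_\infty\le q^*(\alpha)\}-\alpha\big|\le CL_n(L_n/k_n)^{\nu/2}.
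$$

### 4.3 Autocovariance matrices

Let $X_1,\dots,X_{n+\ell}\in\mathbb R^d$ be centered. The lag-$\ell$ autocovariance matrix and its element-wise truncated estimator are
$$
\Sigma_\ell=\frac1n\sum_{i=1}^n\mathbb E[X_iX_{i+\ell}^\intercal],\qquad\widehat\Sigma_\ell=\frac1n\sum_{i=1}^n\psi_\tau(X_iX_{i+\ell}^\intercal).
$$

**Corollary 4.3.** *Suppose that $\max_{i,j}\|X_{i,j}\|_{2p}\le1$ for some $p\in(2,3]$, and that $X$ is $(2k,m)$-weakly dependent with $m+\ell\le n^{c/2}$. Let $Y_i=\operatorname{vec}(X_iX_{i+\ell}^\intercal)$ satisfy Assumption 3. Then Theorem 4.1 holds for $W=\sqrt n\operatorname{vec}(\widehat\Sigma_\ell-\Sigma_\ell)$, with $d^2$ in place of $d$. If $Y$ also satisfies Assumption 4, then so does Theorem 4.2.*

Together with Lemma 2.1(i), this gives a mixing version of the inference results of [28]. It needs only slightly more than four moments, and mixing has to be checked only for subseries with $(\log d)^{3+\eta}$ coordinates.

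## 5 Lower bounds

In this section $W$ and $Z$ are as in (4). The first result shows that $k$ must grow at least like $\log d$, however large the sample is. Its proof uses the link between bounded independence and the classical moment problem [2].

**Theorem 5.1.** *Let $k\ge2$ and $d\ge1$. For each statement below and all sufficiently large $n$, there is an $n\times d$ array of fair signs, any $k$ of which are independent, for which the statement holds.*

*(i) With an absolute constant $c_0>0$,*
$$
\mathcal D(W,Z)\ge c_0\min\big\{1,\sqrt{\log(2d)/k}\big\}.
$$

*(ii) If $k\le(\log d)/17$, then*
$$
\mathbb P\big(|W|_\infty>3\sqrt{\log d}\big)\ge1-\frac1d,\qquad\text{whereas}\qquad\mathbb P\big(|Z|_\infty>2\sqrt{\log d}\big)\le\frac1d.
$$

*Each statement also holds for some vector $W$ with $\theta_k(W,Z)=0$, where $Z\sim N(0,I_d)$.*

These arrays have $\lambda_k\equiv0$ and $\Gamma=I_d$. Part (i) shows that the exponent $1/2$ in Corollary 3.2 cannot be increased. Part (ii) and Remark 3 identify $\log d$ as the threshold order for first-order accuracy.

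One might hope that a fixed $k$ suffices if entire trajectories of $k$ coordinates are controlled, as they are under mixing. The next result rules this out.

**Theorem 5.2.** *Let $k\ge2$ and $d=(k+1)^{100^{k+1}}$, so that $k\asymp\log\log d$. For all sufficiently large $n$ there is a series in $\mathbb R^d$ with the following properties. Every subseries with $k$ coordinates is iid centered Gaussian with variances $1/4$, and for some $x$,*
$$
\mathbb P(|Z|_\infty\le x)-\mathbb P(|W|_\infty\le x)\ge1-2^{1-k}.
$$

Hence coordinatewise functional dependence cannot simply be replaced by coordinatewise mixing in the Gaussian approximation of truncated means.

## 6 Conclusion

Gaussian approximation of a high-dimensional maximum can be verified from marginal laws of polylogarithmic dimension, and from their cumulants alone. For time series this gives one sufficient condition that contains geometric mixing and geometric functional dependence, allows heavy tails and nonstationarity, and supports the multiplier bootstrap. The order $\log d$ is sharp for first-order accuracy. We do not know whether $k/\log d\to\infty$ already suffices in Kolmogorov distance, nor the best exponent of $\Delta$ in Corollary 3.3.

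# Supplementary material

## A Auxiliary lemmas

The first lemma collects standard facts about Wiener chaos, namely the formulas of Stroock and Mehler [23]. Let $Z,Z'$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ may be singular. For a bounded smooth $f$ with bounded derivatives of each order, define a polynomial on $\mathbb R^d$ by
$$
\Pi_rf(x)=\frac1{r!}\big\langle\mathbb E\nabla^rf(Z),\ \mathbb E(x+\mathrm iZ')^{\otimes r}\big\rangle.
$$
It has degree at most $r$ and is real when $f$ is. Direct differentiation gives $\partial_j\Pi_rf=\Pi_{r-1}\partial_jf$, with $\Pi_{-1}=0$.

**Lemma A.1.** *The variables $\Pi_rf(Z)$ are orthogonal and sum to $f(Z)$ in $L_2$. Hence*
$$
T_zf=\sum_{r\ge0}z^r\Pi_rf(Z)
$$
*is an $L_2$-valued holomorphic function on $|z|<1$, and $\|T_zf\|_2\le\|f(Z)\|_2$. For real $z\in(-1,1)$,*
$$
T_zf=\mathbb E\big[f(zZ+\sqrt{1-z^2}\,Z')\mid Z\big].
$$

We apply $T_z$ entrywise to tensors. The next lemma is a relative form of the softmax derivative bounds used in [6].

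**Lemma A.2.** *For $\beta>0$ and $u\in\mathbb R^d$, let*
$$
\pi_0(x)=\Big\{1+\sum_{i=1}^de^{\beta(x_i-u_i)}\Big\}^{-1},\qquad\pi_j(x)=e^{\beta(x_j-u_j)}\pi_0(x)\quad(j\in[d]).
$$
*Then $|\nabla^s\pi_j|_1\le s!(2\beta)^s\pi_j$ for all $s\ge0$ and $0\le j\le d$.*

*Proof.* We have $\partial_i\pi_j=\beta\pi_j(\mathbb 1\{i=j\}-\pi_i)$. Suppose the bound holds up to order $s$. Leibniz's rule and $\sum_i\pi_i\le1$ give
$$
|\nabla^{s+1}\pi_j|_1\le\beta(s+2)\,s!(2\beta)^s\pi_j\le(s+1)!(2\beta)^{s+1}\pi_j.\qquad\square
$$

For the lower bounds we use Gaussian quadrature with one prescribed node, together with the Chebyshev–Markov–Stieltjes inequality [15, Chapter I]. Let $\mathsf h_j$ be the orthonormal Hermite polynomials and $\Phi$ the standard normal distribution function.

**Lemma A.3.** *Let $k\ge2$ and $\mathsf h_{k-1}(t)\ne0$. There is a probability law $\mu$ with $k$ atoms that has the standard normal moments up to order $2k-2$ and satisfies*
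$$
\mu(\{t\})=\Big\{\sum_{j<k}\mathsf h_j(t)^2\Big\}^{-1},\qquad\mu((t,\infty))\le1-\Phi(t).
$$

## B Proofs for Section 2

*Proof of Lemma 2.1.* We always have $\lambda_k\le1$, and $1\wedge x\le x^{1/u}$ for $u\ge1$. So a bound $\lambda_k(s)\le B'e^{-s/m'}$ with $B'\ge e$ implies $(k,m'\log B')$-weak dependence.

Part (i) follows from the inequality $|\operatorname{Cov}(f,g)|\le4\alpha$ for variables bounded by $1$.

For (ii), replace all innovations up to the last time occurring in $f$ by independent copies. This turns $g$ into a variable $g^*$ that has the same law and is independent of $f$. By telescoping, each argument of $g$ changes by at most $Be^{-s/m_0}$ in $L_1$. Therefore
$$
|\operatorname{Cov}(f,g)|=|\mathbb E[f(g-g^*)]|\le kBe^{-s/m_0}.
$$

For (iii), let $s>\ell$ and truncate the entries of $X$ involved at a level $U\ge1$. There are at most $2k$ of them, so this has an effect with probability at most $2k/U^2$. After truncation, $f$ and $g$ are $U$-Lipschitz in each occurrence of an entry of $X$. Hence the coefficient of $Y$ satisfies
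$$
\lambda_k(s)\le U^2e^{1-(s-\ell)/m_0}+12k/U^2.
$$
The choice $U^2=e^{(s-\ell)/(2m_0)}$ gives $\lambda_k(s)\le15k\,e^{-(s-\ell)/(2m_0)}$. This bound is trivial for $s\le\ell$. $\square$

*Proof of Lemma 2.2.* Expand by multilinearity into cumulants $\kappa(\xi_{i_1,1},\dots,\xi_{i_r,r})$. Since $\sum_{\mathcal P}|\mathcal P|!\le r^r$, formula (1) and Hölder's inequality bound each of them by $r^r/n$.

Put $g=\lceil m(1+r\log n)\rceil\le3mr\log n$. Suppose the ordered times $i_1,\dots,i_r$ have a gap of length at least $g$. Making the two sides of the gap independent would make the cumulant vanish. It would change each moment in (1) by at most $e^{1-g/m}\le n^{-r}$. So such a cumulant is at most $r^rn^{-r}$ in absolute value.

At most $n(2rg)^{r-1}$ tuples have no such gap. The total is therefore at most $r^r\{1+(2rg)^{r-1}\}\le(6mr^3\log n)^r$. $\square$

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

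We construct polynomials $q_0,\dots,q_d$ that sum to one. We then show that, under the law of $W$, $q_0$ is negligible when some coordinate clearly exceeds its threshold, and $q_j$ is negligible when coordinate $j$ is clearly below its threshold. The first two moments of $q_0(W)$ then determine the exceedance probability.

Lowering $k$ to a multiple of $4$ only changes $C$, so we assume that $4$ divides $k$. Throughout, $k/L$ exceeds a large constant depending on $\nu$. In particular $k$ is large and $L\ge1$. Write $\theta=\theta_k(W,Z)$ and $p_\nu=1/(1-\nu)$. By (2),
$$
\theta\le\theta^{1-\nu}\le k^{-3}.
$$
Take $W$, $Z$ and $Z'$ independent, with $Z'$ a copy of $Z$.

**Step 1: Two bounds on a moment tensor.** Put $V=W+\mathrm iZ'$. The law of $Z+\mathrm iZ'$ is invariant under multiplication by complex numbers of modulus one, so all its joint moments of positive order vanish. Hence $\mathbb Ef(W)=\mathbb Ef(Z+V)$ for polynomials $f$ of degree at most $k$. By Taylor's formula, such polynomials satisfy
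$$
\mathbb Ef(W)=\Lambda f,\qquad\text{where}\quad\Lambda f:=\sum_{s=0}^k\frac1{s!}\big\langle\mathbb EV^{\otimes s},\mathbb E\nabla^sf(Z)\big\rangle. \tag{5}
$$
The same finite sum defines $\Lambda f$ for any smooth $f$ whose derivatives grow polynomially.

The cumulants of $V$ are those of $W$ minus those of $Z$. A moment of order $s$ is a sum of at most $s^s$ products of cumulants, so
$$
|\mathbb EV^{\otimes s}|_\infty\le(k\theta)^s\qquad(s\le k). \tag{6}
$$
The binomial formula now gives $\mathbb EW_j^k=\mathbb E(Z_j+V_j)^k\le(\sqrt k+k\theta)^k\le(2\sqrt k)^k$. Since $d^{1/k}\le e$, it follows that $\||V|_\infty\|_k\le3e\sqrt k\le k$. Thus
$$
\mathbb E|V|_\infty^s\le k^s\qquad(s\le k). \tag{7}
$$

**Step 2: Interpolation between (6) and (7).** Let $\mathbb D$ be the open unit disc. The function $\tanh$ maps the strip $|\operatorname{Im}u|<\pi/4$ conformally onto $\mathbb D$. Hence
$$
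\chi(\zeta)=\tanh(\nu\operatorname{artanh}\zeta)
$$
maps $\mathbb D$ onto a lens inside $\mathbb D$. It vanishes at $0$ and has real Taylor coefficients.

Fix $j\in[d]$ and $s=s_0+s_1+s_2\le k$, and put $M=\mathbb E[V_j^{s_0}V^{\otimes(s_1+s_2)}]$. Let $F_1,F_2$ be tensor-valued functions of orders $s_1,s_2$, with entries as in Lemma A.1 and $|F_1|_1,|F_2|_1\le1$ everywhere. We claim that for bounded real $g=g(Z)$ and $z_1,z_2\in\chi(\mathbb D)$,
$$
\big|\mathbb E\big[g\,\langle M,T_{z_1}F_1\otimes T_{z_2}F_2\rangle\big]\big|\le\|g\|_{p_\nu}\,k^{-2s}. \tag{8}
$$

There are two endpoint bounds on the left side, both valid for complex $g$.

- For real $z_1,z_2\in(-1,1)$, the operators $T_{z_a}$ are averages, so $|T_{z_a}F_a|_1\le1$. By (6), the left side is at most $\|g\|_1(k\theta)^s$.
- For arbitrary $z_1,z_2\in\mathbb D$, condition on $V=v$. The scalar function $\langle v^{\otimes s_a},F_a\rangle$ is bounded by $|v|_\infty^{s_a}$, and $T_{z_a}$ is a contraction in $L_2$. By the Cauchy–Schwarz inequality and (7), the left side is at most $\|g\|_\infty k^s$.

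It suffices to prove (8) for simple $g$. Write $z_a=\tanh(x_a+\mathrm i\nu y_a)$ with $|y_a|<\pi/4$. For $0\le\operatorname{Re}\omega\le1$, replace $z_a$ by $\tanh(x_a+\mathrm i\omega y_a)$ and $g$ by $\operatorname{sign}(g)|g|^{p_\nu(1-\omega)}$. The expectation becomes a bounded holomorphic function of $\omega$ on this strip, and it takes its original value at $\omega=\nu$.

On $\operatorname{Re}\omega=0$ the first bound applies and gives $\|g\|_{p_\nu}^{p_\nu}(k\theta)^s$. On $\operatorname{Re}\omega=1$ the second gives $k^s$. Hadamard's three-lines theorem yields the bound $\|g\|_{p_\nu}(k\theta^{1-\nu})^s$ at $\omega=\nu$, which proves (8).

We now convert (8) into a bound for polynomials. Expand $\chi(\zeta)^r=\sum_{l\ge r}c_{l,r}\zeta^l$ and define
$$
P_lf=\sum_{r\le l}c_{l,r}\Pi_rf.
$$
For real $f$ this is a real polynomial of degree at most $l$. Also $P_01=1$, and $P_l1=0$ for $l\ge1$. By Lemma A.1, for $\zeta\in\mathbb D$ and $a\ge0$,
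$$
\sum_{l\ge0}\zeta^l\,\nabla^aP_lf(Z)=\chi(\zeta)^a\,T_{\chi(\zeta)}\nabla^af\qquad\text{in }L_2. \tag{9}
$$
Suppose that $f_1$ and $f_2$ satisfy $|\nabla^af_i|_1\le a!k^a$ for all $a\ge0$. Then (8), (9) and Cauchy's estimate on $\mathbb D^2$ give, for all $l,l'\ge0$,
$$
\big|\mathbb E\big[g\,\langle M,\nabla^{s_1}P_lf_1(Z)\otimes\nabla^{s_2}P_{l'}f_2(Z)\rangle\big]\big|\le\|g\|_{p_\nu}\,s_1!\,s_2!\,k^{s_1+s_2-2s}. \tag{10}
$$
Polynomials in $Z$ have all moments, so (10) extends to every $g(Z)\in L_{p_\nu}$.

**Step 3: A polynomial partition of unity.** Set
$$
\varepsilon=e^{-10L},\qquad h=360\sqrt L\,(L/k)^{\nu/2},\qquad\beta=44L/h,
$$
$$
\zeta_0=1-100L/k,\qquad\rho=\chi(\zeta_0),\qquad\sigma=\sqrt{1-\rho^2}.
$$
Since $(1-\rho)/(1+\rho)=\{(1-\zeta_0)/(1+\zeta_0)\}^\nu$, we have
$$
\rho\ge\tfrac12,\qquad\sigma^2\le400(L/k)^\nu,\qquad\beta^2\le k(L/k)^{1-\nu},\qquad\zeta_0^{k/4}\le\varepsilon. \tag{11}
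$$
Take the functions $\pi_j$ of Lemma A.2 with $u=\rho t$, and define for $0\le j\le d$
$$
w_j(x)=\mathbb E\,\pi_j(\rho x+\sigma Z'),\qquad q_j=\sum_{l\le k/4}\zeta_0^l\,P_l\pi_j.
$$
Both families sum to one. The polynomial $q_j$ has degree at most $k/4$, and $|\nabla^sw_j|_1\le s!(2\beta)^sw_j$. By (9),
$$
\nabla^aw_j(Z)=\sum_{l\ge0}\zeta_0^l\,\nabla^aP_l\pi_j(Z)\qquad\text{in }L_2. \tag{12}
$$

Both $\mathbb P(\sigma Z'_j>h/4)$ and $e^{-\beta h/4}$ are at most $\varepsilon/2$. Moreover, $\pi_0(y)\le e^{-\beta(y_j-\rho t_j)}$ and $\pi_j(y)\le e^{\beta(y_j-\rho t_j)}$. Since $\rho\ge1/2$, it follows for $j\in[d]$ that
$$
w_0(x)\le\varepsilon\ \text{ if }x_j\ge t_j+h,\qquad w_j(x)\le\varepsilon\ \text{ if }x_j\le t_j-h. \tag{13}
$$

**Step 4: One-dimensional cutoffs.** Let $J=\lceil10L\rceil$, and let $U$ have density proportional to $(\sin u/u)^{2J}$. This function is at least $2/3$ on $|u|\le J^{-1/2}$, so its integral is at least $J^{-1/2}$. Therefore
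$$
\mathbb P(|U|>3)\le\frac{6\sqrt J\,9^{-J}}{2J-1}\le\varepsilon.
$$
Define
$$
\phi_0(y)=\mathbb E\Big[\big\{1+e^{-\beta(y-2h+hU/6)}\big\}^{-1}\Big].
$$
This function is increasing and takes values in $(0,1)$. By symmetry $\phi_0(2h)=1/2$, and $\phi_0(h)\le e^{-22L}+\mathbb P(U>3)\le\varepsilon$. Its derivatives satisfy
$$
|\phi_0^{(r)}|\le r!(2\beta)^r\phi_0,\qquad|\phi_0^{(r)}|\le(3\beta)^r. \tag{14}
$$
The first bound follows from Lemma A.2 with $d=1$. The second follows from Bernstein's inequality for entire functions, because the density of $hU/6$ has exponential type $12J/h\le3\beta$.

Let $\phi(y)$ denote either $\phi_0(y-t_j)$ or $\phi_0(t_j-y)$. With the even integer $K=k/2$, put
$$
\widetilde\phi(y)=\sum_{r<K}\frac{\phi^{(r)}(0)}{r!}y^r+\frac{(3\beta y)^K}{K!}.
$$
Taylor's theorem and (14) show that $\widetilde\phi\ge\phi$ on $\mathbb R$. We claim that
$$
\|\widetilde\phi^{(r)}(Z_j)-\phi^{(r)}(Z_j)\|_{p_\nu}\le\varepsilon k^r\qquad(0\le r\le k). \tag{15}
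$$
For $r\le K$, the difference at $y$ is at most $2(3\beta)^K|y|^{K-r}/(K-r)!$ in absolute value. We have $\||Z_j|^{K-r}\|_{p_\nu}\le(p_\nu K)^{K/2}$ and $1/(K-r)!\le K^r(e/K)^K$. By (11), the left side of (15) is thus at most
$$
2K^r\big(3e\beta\sqrt{p_\nu/K}\big)^K\le2k^re^{-K}\le\varepsilon k^r.
$$
For $r>K$, it is at most $(3\beta)^r\le(k/e)^r\le\varepsilon k^r$.

**Step 5: Comparison of expectations.** Let each of $f_1,f_2$ be a sum of distinct functions among $\pi_0,\dots,\pi_d$. Let $w,w'$ and $q,q'$ be the corresponding sums of the $w_i$ and of the $q_i$. Let $(\phi,\widetilde\phi)$ be as in Step 4, or let both equal $1$. Put $H(x)=\phi(x_j)w(x)w'(x)$. We show that
$$
\big|\mathbb E[\widetilde\phi(W_j)q(W)q'(W)]-\mathbb EH(Z)\big|\le k^{-1}\mathbb EH(Z)+k^2\varepsilon. \tag{16}
$$

The polynomial on the left has degree at most $k$. By (5) and Leibniz's rule, its expectation equals
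$$
\sum_{s_0+s_1+s_2\le k}\frac{\mathbb E\big[\widetilde\phi^{(s_0)}(Z_j)\,\langle M,\nabla^{s_1}q(Z)\otimes\nabla^{s_2}q'(Z)\rangle\big]}{s_0!\,s_1!\,s_2!},
$$
with $M$ as in Step 2. Since $2\beta\le k$, the bound (10) applies to $f_1$ and $f_2$.

First replace $\widetilde\phi$ by $\phi$. By (10) and (15), a term of total order $s$ changes by at most $\varepsilon k^{-s}(1-\zeta_0)^{-2}$.

Next replace $q,q'$ by $w,w'$. The factor $\phi^{(s_0)}$ is bounded by $k^{s_0}$, so we may insert the expansions (12). By (10), the added terms, those with $\max(l,l')>k/4$, contribute at most $2\zeta_0^{k/4}k^{-s}(1-\zeta_0)^{-2}$.

After both replacements the sum is $\Lambda H$. Since $\sum k^{-s_0-s_1-s_2}\le8$, the total change is at most $24\varepsilon(1-\zeta_0)^{-2}\le k^2\varepsilon$.

Finally, the relative derivative bounds for $\phi$, $w$ and $w'$ give
$$
|\nabla^sH|_1\le\binom{s+2}2s!(2\beta)^sH\le s!(6\beta)^sH.
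$$
By (6), it follows that
$$
|\Lambda H-\mathbb EH(Z)|\le\mathbb EH(Z)\sum_{s\ge1}(6\beta k^{-2})^s\le k^{-1}\mathbb EH(Z).
$$
This proves (16).

**Step 6: From moments to probabilities.** Apply (16) with $q=q'=q_0$ and $\phi(y)=\phi_0(y-t_j)$. Apply it again with $q=q'=q_j$ and $\phi(y)=\phi_0(t_j-y)$. In both cases $H\le\varepsilon$ everywhere, by (13) and $\phi_0(h)\le\varepsilon$. Since $\widetilde\phi\ge\phi\ge0$ and $\phi_0\ge1/2$ on $[2h,\infty)$, we obtain
$$
\mathbb E\big[q_0(W)^2\mathbb 1\{W_j>t_j+2h\}\big]\le4k^2\varepsilon,\qquad\mathbb E\big[q_j(W)^2\mathbb 1\{W_j\le t_j-2h\}\big]\le4k^2\varepsilon.
$$

Let $E_+=\{W\not\le t+2h\}$ and $E_-=\{W\le t-2h\}$, and put
$$
Q=1-q_0(W)=\sum_{j=1}^dq_j(W).
$$
Apply the Cauchy–Schwarz inequality and sum over $j$. Since $2dk\sqrt\varepsilon\le e^{-4L}$,
$$
\mathbb E\big[|1-Q|\mathbb 1_{E_+}\big]\le e^{-4L},\qquad\mathbb E\big[|Q|\mathbb 1_{E_-}\big]\le e^{-4L}. \tag{17}
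$$
For every real $Q$,
$$
\mathbb 1_{E_+}\le Q^2+2|1-Q|\mathbb 1_{E_+},\qquad\mathbb 1_{E_-^c}\ge2Q-Q^2-2|Q|\mathbb 1_{E_-}. \tag{18}
$$

Let $\bar w=\mathbb E[1-w_0(Z)]$. Using (16) with $\phi=1$, and $0\le w_0\le1$, we get
$$
\mathbb EQ^2\le(1+1/k)\bar w+k^2\varepsilon,\qquad\mathbb EQ\ge(1-1/k)\bar w-k^2\varepsilon.
$$
Together with (17) and (18), these give
$$
\mathbb P(E_+)\le(1+1/k)\bar w+3e^{-4L},\qquad\mathbb P(E_-^c)\ge(1-3/k)\bar w-5e^{-4L}.
$$
On the other hand, (13) implies
$$
\mathbb P(Z\not\le t+h)-\varepsilon\le\bar w\le\mathbb P(Z\not\le t-h)+d\varepsilon.
$$
Since $t$ is arbitrary, (3) follows with $\delta=3h$. $\square$

### C.2 Proofs of the corollaries

*Proof of Corollary 3.2.* We may assume that $k\ge CL$, since otherwise the bound is trivial. Apply Theorem 3.1 to $(W,-W)$ and $\bar Z=(Z,-Z)$. These have dimension $2d$ and the same cumulant discrepancy as $W$ and $Z$. Nazarov's inequality [7] states that, for all $t\in\mathbb R^{2d}$,
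$$
\mathbb P(\bar Z\le t+\delta)-\mathbb P(\bar Z\le t)\le\delta\big\{\sqrt{2\log(2d)}+2\big\}.
$$
The error on closed bounded rectangles is therefore at most $C(\delta\sqrt L+1/k)$. Other rectangles are increasing limits of these. $\square$

*Proof of Corollary 3.3.* With independent fair signs $\epsilon_a$, polarization gives
$$
\kappa(W_{j_1},\dots,W_{j_r})=\frac1{r!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_r\,\kappa_r\Big(\sum_a\epsilon_aW_{j_a}\Big)\Big].
$$
For $r\ge3$, this is at most $r^r(r!)^\gamma\Delta^{2-r}$ in absolute value. The cumulants of orders one and two agree with those of $Z$. Hence $\theta_k(W,Z)\le k^{1+\gamma}\Delta^{-1/3}$. Now apply Corollary 3.2 with $\nu=1/2$, $A=6$ and $k=\lfloor\Delta^{1/(21+3\gamma)}\rfloor$. $\square$

## D Proofs for Section 4

Put $a_n=\tau/\sqrt n=n^{1/p-1/2}$. Since $A\ge3$, the definition of $c$ gives
$$
m\le a_n^{-1/96},\qquad k_n\le a_n^{-1/96},\qquad k_n^{-A}\ge a_n^{1/32}. \tag{19}
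$$

*Proof of Theorem 4.1.* We bound the cumulant differences order by order.

**Order one.** Assumption 1 gives $|\mathbb E\psi_\tau(Y_{i,j})-\mathbb EY_{i,j}|\le\tau^{1-p}$. Hence $|\mathbb EW_j|\le a_n$.

**Order two.** Let $y,y'$ be two entries at time distance $s$, and let $U\ge1$. Since $\|y-\psi_U(y)\|_{p/(p-1)}\le U^{2-p}$, Hölder's inequality gives
$$
|\operatorname{Cov}(y,y')-\operatorname{Cov}\{\psi_U(y),\psi_U(y')\}|\le4U^{2-p}. \tag{20}
$$
By Assumption 2, the second covariance is at most $U^2e^{1-s/m}$ in absolute value. Taking $U=e^{s/(pm)}$ yields
$$
|\operatorname{Cov}(y,y')|\le7e^{-(1-2/p)s/m}. \tag{21}
$$
The series $\psi_\tau(Y)$ also satisfies Assumptions 1 and 2, and hence (21). Use (20) with $U=\tau$ at lags up to $Cm\log n$, and use (21) for both series at larger lags. Since $\tau^{2-p}=a_n^2$, we get
$$
|\operatorname{Cov}(W)-\Gamma|_\infty\le Cm\,a_n^2\log n. \tag{22}
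$$

**Orders $3\le r\le k_n$.** The variables $\xi_{i,a}=\psi_\tau(Y_{i,j_a})/\tau$ are bounded by $1$ and satisfy $\mathbb E|\xi_{i,a}|^r\le\tau^{-p}=1/n$. Their products are admissible functions in the definition of $\lambda_k$. Lemma 2.2 therefore gives
$$
|\kappa(W_{j_1},\dots,W_{j_r})|\le(6mr^3a_n\log n)^r.
$$

By Assumption 3, the cumulant discrepancy after standardization is thus at most $Cmk_n^3a_n\log n$. By (19), this is at most $k_n^{-A}$ for large $n$. Standardization does not change $\mathcal D$, so Corollary 3.2 completes the proof. $\square$

*Proof of Theorem 4.2.* We may assume that $n$ is large and that $k_n\ge8L_n$, since otherwise the bound is trivial. Given the data, $Z^*$ is centered Gaussian with covariance $\widehat\Gamma=n^{-1}\sum_rD_rD_r^\intercal$. We first prove that
$$
\mathbb E|\widehat\Gamma-\Gamma|_\infty\le Ca_n^{1/8}. \tag{23}
$$

**Step 1: Bias.** The matrices $n^{-1}\sum_r\operatorname{Cov}(D_r)$ and $\operatorname{Cov}(W)$ differ only through pairs of times that do not lie in a common block. At most $2(sn/S+2S)$ such ordered pairs have distance $s$. By (21) for the truncated series, the two matrices differ by at most $C(m^2/S+mS/n)$ in each entry.

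Let $v_{r,j}$ be the total variation of $\mathbb EY_{i,j}$ within the $r$-th pair of blocks. Then $\sum_rv_{r,j}\le v$ and $|\mathbb ED_{r,j}|\le Sv_{r,j}+2Sn^{-1/2}$. Hence $n^{-1}\sum_r(\mathbb ED_{r,j})^2\le CS^2/n$.

Combining these bounds with (19), (22) and $S=\lceil a_n^{-1/4}\rceil$ gives $|\mathbb E\widehat\Gamma-\Gamma|_\infty\le Ca_n^{1/8}$.

**Step 2: Fluctuation.** The entry $\widehat\Gamma_{jj'}$ is a signed sum, over $u,u'\in[2S]$, of the variables $a_n^2\sum_{r\le R}\xi_r$, where
$$
\xi_r=\tau^{-2}\,\psi_\tau(Y_{2S(r-1)+u,j})\,\psi_\tau(Y_{2S(r-1)+u',j'}).
$$
Here $|\xi_r|\le1$ and $\mathbb E\xi_r^2\le\mathbb E|\xi_r|^{p/2}\le1/n$. A gap of $s\ge1$ in the index $r$ produces a time gap of at least $s$.

Let $l=2\lceil L_n\rceil\le k_n/2$, and set $\xi_r=0$ for $R<r\le n$. A product of at most $l$ of the $\xi_r$ involves at most $k_n$ entries. So Lemma 2.2 bounds the cumulants of $\sum_r\xi_r$ of orders $2,\dots,l$. The formula expressing moments through cumulants then gives
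$$
\Big\|\sum_r(\xi_r-\mathbb E\xi_r)\Big\|_l\le6ml^4\log n.
$$
Since $d^{2/l}\le e$, we obtain
$$
\mathbb E|\widehat\Gamma-\mathbb E\widehat\Gamma|_\infty\le CS^2a_n^2mk_n^4\log n\le Ca_n.
$$
This proves (23).

**Step 3: Quantiles.** By Markov's inequality, $|\widehat\Gamma-\Gamma|_\infty\le ba_n^{1/16}$ except on an event of probability at most $Ca_n^{1/16}\le C/k_n$. Off this event, the conditional cumulant discrepancy between the standardized $Z^*$ and $Z$ is at most $a_n^{1/32}\le k_n^{-A}$. By Corollary 3.2 and Theorem 4.1, both the conditional law of $Z^*$ and the law of $W$ are then within $\epsilon=CL_n(L_n/k_n)^{\nu/2}$ of the law of $Z$ on rectangles.

The variable $|Z|_\infty$ has a continuous distribution. So, off the exceptional event, $q^*(\alpha)$ lies between its quantiles of orders $\alpha-\epsilon$ and $\alpha+\epsilon$. Orders outside $(0,1)$ are read as the endpoints $0$ and $\infty$. The coverage error is therefore at most $2\epsilon+C/k_n$. $\square$

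*Proof of Corollary 4.3.* By the Cauchy–Schwarz inequality, $Y$ satisfies Assumption 1. We may replace $k$ by $k\wedge n$. Lemma 2.1(iii) then gives Assumption 2, because $2m\log(15k)+\ell\le n^c$ for large $n$. $\square$

## E Proofs for Section 5

*Proof of Theorem 5.1.*

**Step 1: Realizing a law by $k$-wise independent signs.** Let $\mu$ be finitely supported, with the first $k$ standard normal moments. We show that $\mu$ is a weak limit of laws of normalized sums of $k$-wise independent fair signs.

Let $B_n$ be the law of the normalized sum of $n$ independent fair signs. Let $\widetilde\mu_n$ be $\mu$ with each atom moved to a nearest point of the support of $B_n$. For fixed $u\in(0,1)$, consider
$$
\mu_n=(1-u)\widetilde\mu_n+u\,(1+g_n\mathbb 1_{[-1,1]})B_n,
$$
where $g_n$ is a polynomial of degree at most $k$. Requiring $\mu_n$ and $B_n$ to have equal moments of orders $0,\dots,k$ gives a linear system for the coefficients of $g_n$. Its matrix converges to the positive definite Gram matrix of the monomials under the normal law on $[-1,1]$, and its right side tends to zero. So for large $n$ there is a solution, and $g_n\to0$.

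Thus $\mu_n$ is eventually a probability law, and it converges to $(1-u)\mu+uN(0,1)$. Letting $u\to0$ slowly with $n$, we obtain $\mu_n\to\mu$.

Draw the normalized sum from $\mu_n$, and draw the signs uniformly given their sum. The conditional mean of a product of $r$ distinct signs is a polynomial of degree $r$ in the sum. For $1\le r\le k$, the product therefore has the same mean as under $B_n$, namely zero. Hence the signs are $k$-wise independent.

Use $d$ independent columns of this kind. Truncation has no effect on signs, so $W$ converges in law to $\mu^{\otimes d}$. This limit itself has zero cumulant discrepancy of order $k$ from $N(0,I_d)$. It remains to choose $\mu$.

**Step 2: Placing an atom in the tail.** Take $\mu$ from Lemma A.3, noting that $2k-2\ge k$. Mehler's identity states that, for $0<r<1$,
$$
\sum_{j\ge0}r^j\mathsf h_j(t)^2=(1-r^2)^{-1/2}\exp\{rt^2/(1+r)\}.
$$
Consequently
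$$
\mu(\{t\})\ge r^{k-1}(1-r^2)^{1/2}\exp\{-rt^2/(1+r)\}. \tag{24}
$$
Below, $t$ is chosen to avoid the finitely many zeros of $\mathsf h_{k-1}$.

For (i), choose $t$ with $1/(4d)\le1-\Phi(t)\le1/(2d)$, and take $r=1-1/k$. By (24) and the standard bounds on the normal tail,
$$
d\mu(\{t\})\ge e^{-1}k^{-1/2}de^{-t^2/2}\ge c_1\sqrt{\log(2d)/k}
$$
for an absolute constant $c_1>0$. Since $\mu((t,\infty))\le1/(2d)$, the maximum of $d$ independent draws from $\mu$ equals $t$ with probability at least $\frac12\{1-e^{-d\mu(\{t\})}\}$. The Gaussian maximum has no atoms, so the Kolmogorov distance between the two maxima is at least half of this probability. Part (i) follows because this distance is lower semicontinuous under weak convergence.

For (ii), choose $t\in(3\sqrt{\log d},4\sqrt{\log d})$ and $r=1/64$. Then (24) gives
$$
\mu(\{t\})\ge64^{-k}d^{-1/4}\ge d^{-1/2}.
$$
So the limiting maximum exceeds $3\sqrt{\log d}$ with probability at least $1-e^{-\sqrt d}>1-1/d$. This is an open event, so the claim holds for large $n$. The bound for $Z$ is a union bound. $\square$

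*Proof of Theorem 5.2.* Let $g$ be standard Gaussian in $\mathbb R^{k+1}$. Let $g'$ have density $1-\prod_a(-\operatorname{sign}g_a)$ with respect to the law of $g$. Any $k$ coordinates of $g'$ are iid standard normal, and
$$
\mathbb P\big(\max_ag'_a\le t\big)=\Phi(t)^{k+1}-\Phi(-|t|)^{k+1}.
$$
Since $\Phi(-1)>1/7$, it follows that
$$
\eta_k:=\mathbb E\max_ag'_a-\mathbb E\max_ag_a=\int\Phi(-|t|)^{k+1}\,dt\ge2\cdot7^{-(k+1)}.
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_ag_a)\le1$. As the density is at most $2$, we also have $\operatorname{Var}(\max_ag'_a)\le2$.

Take $N=100^{k+1}$ independent copies of each vector. For $j=(j_1,\dots,j_N)\in[k+1]^N$, put
$$
Z_j=\frac1{2\sqrt N}\sum_{l=1}^Ng^{(l)}_{j_l},\qquad\widetilde W_j=\frac1{2\sqrt N}\sum_{l=1}^N{g'}^{(l)}_{j_l}.
$$
Any $k$ coordinates involve at most $k$ entries of each copy. So $\widetilde W$ and $Z$ have the same $k$-dimensional marginals.

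The maximum over $j$ of either vector is a sum of $N$ independent terms. The two maxima have means that differ by $\sqrt N\eta_k/2$, and variances at most $1/4$ and $1/2$ respectively. Let $x$ be the midpoint of the two means. Chebyshev's inequality and the symmetry of $Z$ give
$$
\mathbb P(|Z|_\infty>x)+\mathbb P(|\widetilde W|_\infty\le x)\le\frac{16}{N\eta_k^2}\le4(0.49)^{k+1}<2^{1-k}.
$$

Finally, let $G_1,\dots,G_n$ be iid copies of $Z$, independent of $\widetilde W$, with average $\bar G$. Define
$$
Y_i=\widetilde W/\sqrt n+G_i-\bar G.
$$
A Gaussian sample mean is independent of the residuals. Hence every $k$-coordinate subseries of $Y$ has the same law as the corresponding subseries of $G$. In particular, $\Gamma=\operatorname{Cov}(Z)$.

Moreover, $n^{-1/2}\sum_iY_i=\widetilde W$. Thus $W=\widetilde W$ unless some entry is truncated, which has probability at most $nd\,e^{-2\tau^2}$. This tends to zero as $n\to\infty$, and the theorem follows. $\square$
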